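# Centers of curves with bounded curvature: a Helly theorem and a sharp hardness threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum enclosing ball of a set of curves under the Fréchet distance is NP-hard to approximate within a factor of $2-\varepsilon$. We determine when this hardness disappears for planar curves with turning radius at least $R$. We prove a Helly theorem: Fréchet balls of radius less than $R/2$ around such curves have a curve in common whenever every three of them do. If the curves share their endpoints, pairs suffice. For such curves made of segments and circular arcs, we compute a minimum enclosing ball exactly, in time polynomial in both the number and the complexity of the curves, provided that its radius is less than $R/2$.

This bound is sharp. At radius $R/2$ there is no Helly number, and it is NP-hard to distinguish radius at most $R/2$ from radius at least $R$, even for $O(1)$-packed curves with common endpoints. For curves with common endpoints, we also compute the 1-median exactly when all pairwise distances are less than $R/2$, and show that it is NP-hard to approximate within $2-\varepsilon$ when they may be as large as $R$.

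## 1 Introduction

A cluster of trajectories is usually summarised by one center curve, which should be close to every member of the cluster. For points, an optimal center is easy to find. In the plane, the smallest enclosing disk is determined by three of the points and can be computed in linear time. For curves under the Fréchet distance, Struijs [19] showed that no polynomial-time algorithm has a better approximation factor than returning an arbitrary input curve, unless P = NP.

The curves in that proof oscillate many times inside a small interval, which the path of a car or a ship does not do. The thesis [19] therefore ends by asking whether natural classes of curves allow better algorithms. In this paper, we answer this question for the Fréchet distance and the classical model of vehicle motion, curves of bounded curvature [12]. The complexity changes abruptly. While the cluster fits in a ball whose diameter is less than the turning radius, the curves behave like points in the plane. When the diameter of the ball reaches the turning radius, the problem is as hard to approximate as for arbitrary curves.

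### 1.1 Problem definition

**Curves and distances.** A *curve* is a continuous map $P:[0,L]\to\mathbb R^d$ with $L>0$. A *traversal* of curves $P_i:[0,L_i]\to\mathbb R^d$, $1\le i\le n$, is a continuous, coordinatewise non-decreasing path from $\mathbf 0$ to $\mathbf L=(L_1,\dots,L_n)$. A *matching* of $P$ and $Q$ is an increasing homeomorphism $g$ between their domains, and its *cost* is $\max_s\|P(s)-Q(g(s))\|$. The *Fréchet distance* $\mathrm d_F(P,Q)$ is the infimum of these costs. Using traversals instead of matchings gives the same value. We write $B(x,r)$ for the closed Euclidean ball with center $x$ and radius $r$.

**Classes of curves.** A curve is *$R$-smooth* if it is parametrised by arc length and its derivative is $(1/R)$-Lipschitz. It may intersect itself. An *arc spline* of complexity $m$ is a curve made of $m$ pieces, each a segment or a circular arc of at most half a circle. A curve is *$c$-packed* if its length inside any ball of radius $\lambda$ is at most $c\lambda$. It is *$\kappa$-straight* if every subcurve is at most $\kappa$ times as long as the distance between its ends. Curves have *common endpoints* if they all start in one point and all end in one point.

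**Centers.** Let $\mathcal G=\{P_1,\dots,P_n\}$. The *minimum enclosing ball* (MEB) problem asks for a curve $c$ that minimises $\max_i \mathrm d_F(c,P_i)$. We call the minimum the *radius* $r^*$ of $\mathcal G$. The *average curve* problem, or 1-median problem, asks for a curve that minimises $\sum_i \mathrm d_F(c,P_i)$. In both problems, $c$ ranges over all curves. The *diameter* of $\mathcal G$ is $\Delta=\max_{i,j}\mathrm d_F(P_i,P_j)$.

As in [8, 17], our algorithms run on a real RAM that can solve algebraic equations of constant degree. In all proofs, we scale so that $R=1$.

### 1.2 Related work

The MEB problem is NP-hard [4, 19], and NP-hard to approximate within $2-\varepsilon$, already in 1D [19]. Buchin, Driemel and Struijs [5] show that the average curve problem is NP-hard, and W[1]-hard in the number of curves. Searching the joint parameter space of all curves takes time exponential in $n$. Dumitrescu and Rote [13] approximate the best joint traversal within a factor 2 from pairwise distances.

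One response to these results is to allow the center only $\ell$ vertices, as proposed by Driemel, Krivošija and Sohler [11]. This leads to constant-factor approximations [4] and to approximation schemes that are exponential in $\ell$ [5, 7, 11]. Bhattacharya, Rasheed and Roy [3] solve the MEB problem exactly for $\ell=2$.

Another response is to restrict the input. For two curves, this works well with $\kappa$-straight curves [1] and $c$-packed curves [10]. Har-Peled and Raichel [14] approximate the center of $c$-packed curves under the weak Fréchet distance in near-linear time, but their constant is exponential in $n$.

The Fréchet distance between two piecewise smooth curves can be computed in polynomial time [8, 17]. It equals the Hausdorff distance for closed convex curves [1], and for embedded shapes that are close relative to their feature size [6]. Sati et al. [18] average compatible smooth Jordan curves using distance fields, which is a different objective from ours. We are not aware of an earlier Helly theorem for Fréchet balls, or of an exact algorithm for an unrestricted center that is polynomial in $n$ on a comparable class of curves.

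### 1.3 Results

Our main result locates the threshold for the MEB problem on $R$-smooth curves in the plane.

- **Below $R/2$.** Fréchet balls with radii less than $R/2$ intersect if every three do (Theorem 14). For common endpoints, they intersect if every two do, so $r^*=\Delta/2$ whenever $\Delta<R$ (Theorem 16). For arc splines with $r^*<R/2$, an optimal center can be computed in time polynomial in $n$ and $m$. This center is itself $(R-r^*)$-smooth, or a single point (Theorem 19).
- **At $R/2$.** No Helly number exists, and it is NP-hard to distinguish $r^*\le R/2$ from $r^*\ge R$. This holds for $O(1)$-packed arc splines with common endpoints and $\Delta\le R$ (Theorem 4).

For planar $R$-smooth arc splines with common endpoints, we compute an optimal average curve when $\Delta<R/2$ (Theorem 20). For $\Delta\le R$, it is NP-hard to approximate within $2-\varepsilon$ (Theorem 5).

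We also give two approximation algorithms for a target radius $r<R/2$. Their running times depend on the length of the curves divided by $r$. The first is a planar algorithm that is linear in $n$ and $m$ (Theorem 17). The second works in every fixed dimension (Theorem 21).

Finally, the two standard models for polygonal curves do not help. The MEB problem is NP-hard to approximate within $2-\varepsilon$ for $O(1)$-packed curves in 1D and for $O(1/\varepsilon)$-straight curves in 2D (Theorem 6).

### 1.4 Techniques

Think of one walker on each curve, tied by a leash to a moving center. A walker who stands at the center of another walker's turning circle can wait while the other makes a full turn. This requires a distance of exactly $R$ between them. The resulting lead of one lap can be carried arbitrarily far, and our reduction uses it to store the colour of a vertex.

When the walkers stay at distance less than $R$, no such lead can arise. We then let each walker advance until its leash is taut, and move the center towards the walkers. This resembles the gathering rule for robots of Ando et al. [2], and the enclosing ball of moving points also defines the center curve in [14]. The process can only get stuck if the center lies in the convex hull of the walkers.

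The main step is to show that two walkers never pull in opposite directions. In the plane, a point can only enter a convex hull through a segment between two of the points. So being stuck is a topological invariant, and it suffices to exclude it in a single position.

## 2 Hardness of the MEB problem for curves of bounded curvature

### 2.1 Hardness of approximation

We reduce from graph colouring. Let $q\in\{3,4\}$, and let $G$ be a graph with vertices $1,\dots,n$ and $M\ge1$ edges. For each vertex $u$ we construct a curve $P_u$ that consists of *laps*.

Lap $j$ has a *type* $(t_j,f_j)$, where $f_0=0$ and $t_j\ge\max(f_{j-1},f_j)$. All its turns are counterclockwise arcs of radius 1. The lap starts in the *valley* $(0,f_{j-1}-1)$, turns to $(1,f_{j-1})$ and goes up to $(1,t_j)$. It then turns through the *summit* $(0,t_j+1)$ to $(-1,t_j)$, goes down to $(-1,f_j)$ and turns to the valley $(0,f_j-1)$. Summits and valleys are *extrema*, and a part between consecutive extrema is a *stroke*. The *height* of a point is its second coordinate.

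All curves have the following laps, with the stated exceptions.

1. *Stations.* For $v=1,\dots,n$, take $q$ laps of type $(v-1,v-1)$, except that on $P_v$ they have type $(v,v)$. Then take $q$ laps of type $(v,v)$.
2. *Opening.* Take $q$ laps of each of the types $(n+1,n)$, $(n+2,n)$ and $(n+3,n)$, and then $q-1$ laps of type $(n+4,n)$.
3. *Tests.* For the $k$-th edge $uv$, with $u<v$, let $p=n+k-1$ and take $2q+1$ laps of type $(p+5,p)$. The middle one is the *test lap* of $uv$. It instead has type $(p+6,p)$ on $P_u$ and type $(p+4,p)$ on $P_v$.
4. *Closing.* With $p=n+M-1$, take $q$ laps of each of the types $(p+5,p+1),\dots,(p+5,p+5)$.
5. *Stations.* Repeat step 1 with $n+M+4$ added to all entries of the types.

The curves are 1-smooth arc splines with common endpoints, integer coordinates and complexity $O(n+M)$. They have the following *window property*. For any $q$ consecutive indices $j$, the values $f_j$ of all curves differ by at most 1. The same holds for the values $t_j$, except that the two exceptional values of a test lap differ from each other by 2.

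**Lemma 1.** *Each curve $P_u$ is $O(1)$-packed.*

*Proof.* Lap $j$ consists of at most five segments and arcs, and lies within constant distance of $(0,f_j)$. Each integer occurs at most $8q$ times as $f_j$. So a ball of radius $\lambda$ meets $O(\lambda+1)$ laps, and each contributes length $O(\min(\lambda,1))$. □

**Lemma 2.** *If a vertex set $S$ induces a $q$-colourable subgraph, then there is a curve $c$ with $\mathrm d_F(c,P_u)\le1/2$ for all $u\in S$.*

*Proof.* Let $\chi:S\to\{0,\dots,q-1\}$ be a colouring. We give a traversal during which all points lie on a segment of length at most 1. The center of their smallest enclosing disk then traces the required curve.

We keep an *offset* $o_u\in\{0,\dots,q-1\}$ for each $u\in S$, initially 0. In round $k$, the curve $P_u$ traverses its lap $k+o_u$. All curves make their turns simultaneously, with equal tangent directions, and traverse their straight parts at proportional speeds.

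At any moment, the point on $P_u$ is $(0,h_u)+\nu$, where the unit vector $\nu$ is the same for all $u$. During a turn, $h_u$ is the corresponding value $t$ or $f$. On a straight part, the values $h_u$ are interpolated linearly. By the window property, they differ by at most 1 unless both ends of an edge are in its test lap in the same round.

Suppose that lap $k$ is the first lap of a station of $v\in S$. We interrupt round $k$ when all curves are at their summits. All of them are in the first $q$ laps of the station. So all curves other than $P_v$ are at one point, which is the center of the unit circle that $P_v$ is following. We let them wait while $P_v$ makes full turns on this circle, each of which increases $o_v$ by one. This is possible as long as $o_v\le q-1$.

At the first station of $v$ we raise $o_v$ to $\chi(v)$, and at the second to $q-1$. Adjacent vertices then have different offsets during the tests, and all curves end in the same round. □

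**Lemma 3.** *For every curve $c$, the set $S=\{u\mid \mathrm d_F(c,P_u)<1\}$ induces a $q$-colourable subgraph.*

*Proof.* The matchings with $c$ give a traversal of the curves in $S$ in which any two heights always differ by less than 2. We use only this fact.

Consider the first moment at which one of these curves reaches the first summit of step 3, at height $n+6$. Every curve in $S$ then has height more than $n+4$. So it is in that same lap or in one of the $q-1$ laps of type $(n+4,n)$. Colour each vertex by this lap, and suppose that the ends of an edge $uv$, with $u<v$, get the same colour.

The *nominal height* of an extremum is its height when the exceptions in the test laps are ignored. From the laps of type $(n+4,n)$ to the end of the tests, consecutive nominal heights differ by at least 6. The *zone* of an extremum consists of the points on its two strokes whose height differs from its nominal height by less than 3. At the chosen moment, $P_u$ and $P_v$ are in the zone of the same summit.

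Suppose that both are in the zone of extremum $k$, and wait until the first of them reaches extremum $k+1$. The height of the other then differs from the nominal height of extremum $k+1$ by less than 3. So it has passed extremum $k$. It has not passed extremum $k+1$, so it lies in the zone of that extremum.

By induction, both curves are at some moment in the zone of the valley before the test lap of $uv$, and later in the zone of the valley after it. In between, $P_u$ reaches height $p+7$, while $P_v$ has height at most $p+5$. This is a contradiction. □

Any two vertices induce a $q$-colourable subgraph, so Lemma 2 gives $\Delta\le1$. Take $q=3$. Then $r^*\le1/2$ if $G$ is 3-colourable, and $r^*\ge1$ otherwise. Deciding 3-colourability is NP-hard. Moreover, a wheel with an odd rim is not 3-colourable, while all its proper induced subgraphs are. We obtain the following theorem.

**Theorem 4.** *For planar $R$-smooth, $O(1)$-packed arc splines with common endpoints and $\Delta\le R$, it is NP-hard to distinguish $r^*\le R/2$ from $r^*\ge R$. There are arbitrarily large sets of such curves that have radius $R$, while every proper subset has radius at most $R/2$.*

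### 2.2 Average curves and polygonal curves

We use a known consequence of the 2-to-2 Games Theorem [15] and the reduction in [9]. For every $\gamma>0$, it is NP-hard to distinguish graphs in which $(1-\gamma)n$ vertices induce a 4-colourable subgraph from graphs with no independent set of size $\gamma n$.

**Theorem 5.** *For the class of inputs in Theorem 4 and every $\varepsilon>0$, the average curve problem is NP-hard to approximate within $2-\varepsilon$.*

*Proof.* Take $q=4$. In the first case, Lemma 2 gives a curve within distance $1/2$ of $(1-\gamma)n$ inputs. It is within distance $3/2$ of the others, since $\Delta\le1$. Its cost is at most $(1/2+\gamma)n$. In the second case, the set $S$ of Lemma 3 has at most $4\gamma n$ elements, so every curve has cost at least $(1-4\gamma)n$. The ratio tends to 2 as $\gamma\to0$. □

**Theorem 6.** *For every $\varepsilon\in(0,1)$, the MEB problem is NP-hard to approximate within $2-\varepsilon$ for $O(1)$-packed polygonal curves in 1D, and for $O(1/\varepsilon)$-straight polygonal curves in 2D.*

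*Proof.* Take $q=3$. For the first claim, replace each point by its height. The proofs of Lemmas 1 and 3 are unchanged, and projection does not increase the distances in Lemma 2.

For the second claim, let $y_k$ be the height of the $k$-th extremum of $P_u$. Use the polygonal curve with vertices $(\xi k,y_k)$, where $\xi=\Theta(\varepsilon)$ is rational and less than $\varepsilon/16$. Its slopes are $O(1/\xi)$ in absolute value, so it is $O(1/\varepsilon)$-straight. Lemma 3 still holds. In the traversal of Lemma 2, the indices of the current strokes differ by at most 6. So the first coordinates differ by at most $7\xi$, and the radius is at most $1/2+4\xi$. □

## 3 A Helly theorem for Fréchet balls

### 3.1 Short subcurves and states

This subsection holds in any dimension. Let $Q$ be 1-smooth and let $y$ be a point. The function $F(s)=\|Q(s)-y\|^2$ has a Lipschitz derivative, and almost everywhere
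$$F''=2+2\langle Q-y,Q''\rangle\ge2(1-\|Q-y\|).$$
This gives a classical fact: $F$ is *strictly convex* on every interval on which $\|Q-y\|<1$. We call a subcurve *short* if it lies in a ball of radius less than 1.

**Lemma 7.** *Let $Q$ be 1-smooth.*

*(i) Let a ball of radius less than 1 and two parameters of $Q$ vary continuously, such that the two points on $Q$ always lie in the ball. If the subcurve between them lies in the ball initially, then it always does.*

*(ii) A short subcurve lies in every ball of radius less than 1 that contains its two ends.*

*Proof.* (i) Let $\mu$ be the radius of the ball, and let $h$ be the largest distance from its center to the subcurve. Both vary continuously. If $h<1$, then convexity gives $h\le\mu$. So $h$ never lies in $(\mu,1)$, and the inequality $h\le\mu$ is preserved.

(ii) Start with a ball of radius less than 1 that contains the subcurve, and interpolate its center and radius linearly to those of the given ball. The two ends stay inside, so (i) applies. □

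Let $P_1,\dots,P_n$ be 1-smooth, and fix radii $r_i\in(0,1/2)$. A *state* is a pair $(x,s)$ of a point $x$ and parameters $s=(s_1,\dots,s_n)$ with $\|x-P_i(s_i)\|\le r_i$ for all $i$. It is *initial* if $s=\mathbf 0$. It is *reachable* if a continuous path of states, not necessarily monotone, connects it to an initial state. The initial states form a convex set, so the reachable states are path-connected.

For a state $(x,s)$, let $J_i=[a_i,b_i]$ be the maximal interval containing $s_i$ with $P_i(J_i)\subseteq B(x,r_i)$. By strict convexity, the distance from $P_i$ to $x$ is less than $r_i$ in the interior of $J_i$ and more than $r_i$ just outside $J_i$. Convexity persists near $J_i$ when $x$ is perturbed. Hence $a_i$ and $b_i$ depend continuously on the state.

**Lemma 8.** *Let $g$ be a matching of $P_i$ and $P_j$ of cost less than 1, and let $\delta<1$ be the larger of this cost and $r_i+r_j$.*

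*(i) In every reachable state, the subcurve of $P_j$ between $s_j$ and $g(s_i)$ lies in $B(P_i(s_i),\delta)$.*

*(ii) If two reachable states $(x,s)$ and $(x',s')$ have $s_i=s_i'$, then the subcurve of $P_j$ between $s_j$ and $s_j'$ is short.*

*Proof.* In every state, $P_j(s_j)$ and $P_j(g(s_i))$ lie in $B(P_i(s_i),\delta)$. In an initial state, the subcurve between them is a point. So (i) follows from Lemma 7(i). Applying (i) to both states gives (ii). □

### 3.2 Moving the center

For the rest of Section 3, the curves lie in the plane. In this subsection, we assume that the radii have *slack* $\eta$, where $0<\eta\le\min_i r_i$. By this we mean the following.

- An initial state exists.
- There is a point $w$ with $\|w-P_i(L_i)\|\le r_i-\eta$ for all $i$.
- For $i\ne j$, there is a matching $g_{ij}=g_{ji}^{-1}$ of $P_i$ and $P_j$ of cost at most $r_i+r_j-\eta$.

In a given state, the *exit* of curve $i$ is $e_i=P_i(b_i)$. If $e_i\ne x$, we write $u_i=(e_i-x)/\|e_i-x\|$. Curve $i$ is *finished* if $b_i=L_i$. An unfinished curve satisfies $\|e_i-x\|=r_i$ and $\langle u_i,P_i'(b_i)\rangle\ge0$. The state is *terminal* if all curves are finished and $x=w$.

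We say that $j$ is *behind* $i$ if $j$ is unfinished and $b_j\le g_{ij}(b_i)$. Of two curves that are not both finished, one is behind the other. An unfinished curve is behind every finished curve.

**Lemma 9.** *In a reachable state, let $j$ be behind $i$ and let $X=x-r_iu_j$. Then $\|e_i-X\|\ge\eta$. If $i$ is finished, then also $\|w-X\|>r_i$, and in particular $x\ne w$.*

*Proof.* Let $t=g_{ij}(b_i)$ and $\delta=r_i+r_j$. The state $(x,b)$ is reachable, so $P_j([b_j,t])$ is short by Lemma 8(i).

The point $e_j$ lies on the boundary of $B(X,\delta)$, with outer normal $u_j$. By strict convexity, $P_j$ is outside this disk directly after $b_j$. So Lemma 7(ii) shows that $t=b_j$ or $P_j(t)\notin B(X,\delta)$. In both cases, $\|P_j(t)-X\|\ge\delta$.

The first claim now follows from $\|P_j(t)-e_i\|\le\delta-\eta$. If $i$ is finished, then $t=L_j$, and the second claim follows from $\|P_j(L_j)-w\|<r_j$. □

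A finished curve should no longer pull the center towards its own end, but towards $w$. We make this change continuously. The *guide* of curve $i$ is
$$p_i=(1-\theta_i)e_i+\theta_iw.$$
Here $\theta_i=0$ if $r_i-\|e_i-x\|\le\eta/2$, $\theta_i=1$ if $r_i-\|e_i-x\|\ge\eta$, and $\theta_i$ is interpolated linearly in between. The guides depend continuously on the state, and $p_i=e_i$ for an unfinished curve.

If $i$ is finished and $\theta_i<1$, then
$$\|e_i-w\|\le r_i-\eta\le\|e_i-x\|. \tag{1}$$
So for $x\ne w$, the guides of all finished curves lie in the half-plane
$$H=\{y\mid\|y-w\|\le\|y-x\|\},$$
which does not contain $x$.

**Lemma 10.** *In a reachable non-terminal state, $x$ does not lie on any segment $p_ip_j$, where $i=j$ is allowed.*

*Proof.* Suppose that both curves are unfinished. The case $i=j$ is clear, so we may assume that $j$ is behind $i$. If $x$ lies on $e_ie_j$, then $e_i=x-r_iu_j$, which contradicts Lemma 9.

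Suppose that both curves are finished. Then $x\ne w$: this follows from Lemma 9 if some curve is unfinished, and otherwise from the state being non-terminal. The segment lies in $H$, so it avoids $x$.

Finally, let $i$ be finished and $j$ unfinished, and suppose that $x$ lies on $p_ie_j$. By Lemma 9 we have $x\ne w$, so $p_i\in H$ and $p_i\ne x$. Choose coordinates with $x=(0,0)$ and $u_j=(-1,0)$. Then $X=(r_i,0)$ and $p_i=(\zeta,0)$ with $\zeta>0$. We show that $w\in B(X,r_i)$, which contradicts Lemma 9.

If $\theta_i=1$, then $w=(\zeta,0)$ and $\zeta\le\|e_i\|+\|e_i-w\|\le2r_i$, as required.

Otherwise, write $e_i=(\alpha,\beta)$ and $w=(\alpha',\beta')$. By (1), the disk $B(e_i,\|e_i\|)$ contains $w$, and hence $p_i$. The latter gives $\zeta^2\le2\zeta\alpha$, so $0<\alpha\le r_i$. The segment $e_iw$ meets the first axis, so $\beta\beta'\le0$. Therefore
$$\|w\|^2\le2\langle w,e_i\rangle\le2\alpha\alpha'.$$
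It follows that $\alpha'\ge0$ and $\|w\|^2\le2r_i\alpha'$, that is, $w\in B(X,r_i)$. □

We call a non-terminal state *blocked* if $x\in\operatorname{conv}\{p_1,\dots,p_n\}$. Terminal states are not blocked.

**Lemma 11.** *If some reachable state is not blocked, then no reachable state is blocked.*

*Proof.* In the plane, the boundary of the convex hull is covered by the segments $p_ip_j$. By Lemma 10, in a reachable non-terminal state, $x$ lies either outside the hull or in its interior. Both conditions are open. So being blocked does not change along a path of reachable non-terminal states.

Near a terminal state, we have $\|e_i-x\|<r_i$ for all $i$. All curves are then finished, so either the state is terminal or all guides lie in $H$. Hence no state near a terminal state is blocked. Being blocked is therefore locally constant on the reachable states, which are connected. □

**Lemma 12.** *Suppose that no reachable state is blocked. Let $r=\max_ir_i$ and $\gamma=\eta^2\min_ir_i/(64r^2)$. For every reachable state with an unfinished curve, there is a point $x'$ with $\|x'-e_i\|\le r_i-\gamma$ for all $i$. Consequently, there is a polygonal curve $c$ with $\mathrm d_F(c,P_i)\le r_i$ for all $i$.*

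*Proof.* Call $i$ *active* if $\|e_i-x\|\ge r_i-\eta/2$. For an active curve, $p_i=e_i$, and $e_i$ is within distance $\eta/2$ of $x+r_iu_i$. We claim that all active $i$ and $j$ satisfy
$$\|u_i+u_j\|\ge\eta/(2r). \tag{2}$$
This is clear for $i=j$. If $j$ is behind $i$, then Lemma 9 gives $r_i\|u_i+u_j\|\ge\eta/2$. If both are finished, then $\|e_i-e_j\|\le r_i+r_j-2\eta$ by the choice of $w$. In that case, (2) follows from
$$r_i+r_j-r_j\|u_i+u_j\|\le\|r_iu_i-r_ju_j\|\le r_i+r_j-\eta.$$

The state is not blocked, so the active directions $u_i$ lie in an open half-plane. Let $v$ be the unit bisector of the two extreme ones. By (2), we have $\langle u_i,v\rangle\ge\sigma:=\eta/(4r)$ for all active $i$. Set $\lambda=\sigma\min_ir_i/2$ and $x'=x+\lambda v$.

For active $i$, let $h=\|e_i-x\|$. Then $h\ge r_i/2$, so $\lambda\le\sigma h$ and
$$\|e_i-x'\|^2\le h^2-2h\lambda\sigma+\lambda^2\le h^2-h\lambda\sigma\le(h-\lambda\sigma/2)^2.$$
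Since $\lambda\sigma/2=\gamma$, this is the required bound. For the other curves, it follows from $\lambda+\gamma\le\eta/2$.

To construct $c$, start in an initial state and alternate two moves. First advance all parameters to the exits, while $x$ waits. Then, unless all curves are finished, move $x$ straight to $x'$, while the parameters wait. Disks are convex, so this is a path of states. After a move of $x$, each curve advances by at least $\gamma$ or reaches its end. So the process stops, and $x$ has traced the required curve. □

### 3.3 Intersections of Fréchet balls

We remove the slack by compactness. The next lemma holds for arbitrary curves in any dimension, and it also shows that optimal centers exist.

**Lemma 13.** *Let $\rho_1,\dots,\rho_n\ge0$. Suppose that for every $\eta>0$ some curve has Fréchet distance at most $\rho_i+\eta$ to $P_i$ for all $i$. Then there are a traversal $s(\tau)$ and a curve $c(\tau)$ with $\|c(\tau)-P_i(s_i(\tau))\|\le\rho_i$ for all $i$ and $\tau$.*

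*Proof.* For each $\eta$, the matchings with the given curve yield a traversal along which the balls $B(P_i(s_i),\rho_i+2\eta)$ have a common point. Parametrised by $\sum_is_i$, these traversals are 1-Lipschitz. So a subsequence converges uniformly as $\eta\to0$. Along the limit, the balls $B(P_i(s_i),\rho_i)$ have a common point.

Let $c(\tau)$ minimise the strictly convex function $x\mapsto\max_i(\|x-P_i(s_i(\tau))\|^2-\rho_i^2)$. This point lies in all the balls. Being the unique minimiser, it is continuous in $\tau$. □

**Theorem 14.** *Let $P_1,\dots,P_n$ be $R$-smooth planar curves, and let $0\le\rho_i<R/2$. If every three of the balls $\{c\mid \mathrm d_F(c,P_i)\le\rho_i\}$, not necessarily distinct, have a curve in common, then all of them do.*

*Proof.* By Helly's theorem in the plane, the disks $B(P_i(0),\rho_i)$ have a common point, and the disks $B(P_i(L_i),\rho_i)$ have a common point $w$. We also have $\mathrm d_F(P_i,P_j)\le\rho_i+\rho_j$. So for small $\eta>0$, the radii $r_i=\rho_i+\eta<1/2$ have slack $\eta$.

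Consider any three curves on their own, with the same $w$ and $\eta$. Following a common curve of their balls and then moving straight to $w$ leads to a terminal state. By Lemma 11, no reachable state of this triple is blocked.

Now suppose that a reachable state of all $n$ curves is blocked. By Carathéodory's theorem, $x$ lies in the convex hull of three guides. The restriction of the state to these three curves is reachable and has the same guides. It is not terminal, because by Lemma 9, if $x=w$ and one curve is finished, then all curves are. So it is blocked, a contradiction. Lemmas 12 and 13 complete the proof. □

Three cannot be replaced by two in general, as the start points already show. For common endpoints it can. To prove this, we bound how far a curve can wind around its start point.

**Lemma 15.** *Let $Q$ be a 1-smooth planar curve that starts at the origin, with polar coordinates $(\lambda,\varphi)$. Until $\lambda$ first reaches 1, it is strictly increasing, and $|\mathrm d\varphi/\mathrm d\lambda|\le\frac{\mathrm d}{\mathrm d\lambda}\arcsin(\lambda/2)$.*

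*Proof.* The first claim follows from strict convexity. Let $A=\det(Q,Q')=\lambda^2\varphi'$. The vector $Q''$ is perpendicular to $Q'$ and has norm at most 1, so almost everywhere
$$|A'|=|\det(Q,Q'')|\le|\langle Q,Q'\rangle|=\lambda\lambda'.$$
Hence $|A|\le\lambda^2/2$ and $|\varphi'|\le1/2$. It follows that $\lambda'=\sqrt{1-\lambda^2\varphi'^2}\ge\sqrt{1-\lambda^2/4}$, which gives the bound. □

**Theorem 16.** *Let $P_1,\dots,P_n$ be $R$-smooth planar curves with common endpoints, and let $0\le\rho_i<R/2$. If $\mathrm d_F(P_i,P_j)\le\rho_i+\rho_j$ for all $i,j$, then some curve $c$ has $\mathrm d_F(c,P_i)\le\rho_i$ for all $i$. In particular, if $\Delta<R$, then $r^*=\Delta/2$.*

*Proof.* Let $z$ be the common start and $w$ the common end. For small $\eta>0$, the radii $r_i=\rho_i+\eta$ have slack $\eta$. By Lemmas 11, 12 and 13, it suffices to show that the state $(z,\mathbf 0)$ is not blocked.

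Assume that it is not terminal. Its guides equal its exits, since all curves end in $w$, and they differ from $z$ by Lemma 10. If the origin lies in the convex hull of three unit vectors, then two of them form an angle of at least $120^\circ$. So it suffices to show that any $u_i$ and $u_j$ form a smaller angle.

By symmetry, assume $b_j\le g_{ij}(b_i)$. Starting from $(b_i,b_j)$, advance on $P_j$ to $g_{ij}(b_i)$, and then follow the matching $g_{ij}$ to the end. By Lemma 8(i), the two points always have distance less than 1. Stop early if one of them reaches distance 1 from $z$.

If this never happens, the two points end in the same place. By Lemma 15, each polar angle around $z$ has changed by at most $30^\circ$. So the original angle is at most $60^\circ$.

Otherwise, one point has distance 1 from $z$ and the other has distance $\lambda\in(0,1]$. Their mutual distance is less than 1, so their angle at $z$ is less than $\arccos(\lambda/2)$. By Lemma 15, the original angle is less than
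$$\arccos(\lambda/2)+\arcsin(\lambda/2)+\arcsin(1/2)=120^\circ.$$

For the last claim, take all $\rho_i=\Delta/2$. The triangle inequality gives $r^*\ge\Delta/2$. □

## 4 Algorithms for the MEB and the average curve

In this section, the input consists of $n$ $R$-smooth arc splines, each of complexity at most $m$ and length at most $L$.

### 4.1 Approximating the MEB in 2D

**Algorithm:** Given $r$, place a walker at the start of each curve. In each round, compute the center $x$ of the smallest disk that encloses the walkers, and append $x$ to the output. Then advance each walker as far as it can go without leaving $B(x,r)$. Stop when all walkers are at the ends of their curves.

**Theorem 17.** *Let the curves be planar, let $0<r<R/2$, and suppose that $r^*\le(1-\varepsilon)r$ for some $\varepsilon\in(0,1]$. The algorithm returns a polygonal curve within Fréchet distance $r$ of all input curves in $O(nm+nL/(\varepsilon^2r))$ time.*

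*Proof. Approximation factor:* The radii $r_i=r$ have slack $\eta=\varepsilon r$, and an optimal center leads to a terminal state. By Lemma 11, no reachable state is blocked. The center of the smallest enclosing disk can serve as the point $x'$ in Lemma 12. So the algorithm carries out the construction in that lemma, with $\gamma=\varepsilon^2r/64$.

*Running time:* There are $O(1+L/\gamma)$ rounds. Each enclosing disk takes $O(n)$ time [16]. Advancing the walkers takes $O(n)$ time per round, plus $O(nm)$ in total. □

### 4.2 Computing the MEB and the average curve in 2D

We first decide, for given radii $r_i\in(0,1/2)$, whether some curve $c$ has $\mathrm d_F(c,P_i)\le r_i$ for all $i$. Let $r=\max_ir_i$. We can reject unless $\mathrm d_F(P_i,P_j)\le r_i+r_j$ for all $i,j$, and there are points $z\in\bigcap_iB(P_i(0),r_i)$ and $w\in\bigcap_iB(P_i(L_i),r_i)$.

The *placement* of a state is the tuple $(x,J_1,\dots,J_n)$. As $x$ moves, the intervals can vanish, but by strict convexity they cannot split or merge. So a path of placements is determined by its first placement and the path of $x$. Moreover,

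$$\text{a reachable placement is determined by } x \text{ and } J_1. \tag{3}$$

To see this, choose the same $s_1\in J_1$ in two such placements. For each $j$, the subcurve of $P_j$ between their parameters is short by Lemma 8(ii). By Lemma 7(ii) it lies in $B(x,r_j)$, so the intervals $J_j$ agree. This argument works in any dimension.

Take the lines and circles that support the two offsets at distance $r_i$ of each piece of $P_i$, and the circles of radius $r_i$ around the ends of $P_i$. Add all common tangents of two distinct circles, treating $z$ and $w$ as circles of radius 0. Let $\mathcal A$ be the resulting arrangement, with $z$, $w$ and the ends of the offsets among its vertices. It has polynomial size.

**Lemma 18.** *The following are equivalent.*

*(i) Some curve $c$ has $\mathrm d_F(c,P_i)\le r_i$ for all $i$.*

*(ii) The states $(z,\mathbf 0)$ and $(w,\mathbf L)$ are connected by a path of states.*

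*(iii) Their placements are connected by a path along which $x$ is constant or traces a $(1-r)$-smooth curve on the edges of $\mathcal A$.*

*The curve traced in (iii) satisfies (i).*

*Proof.* Statement (i) implies (ii) by Lemma 13 and the convexity of disks.

Assume (ii). The placements near a given placement correspond to the points of a set $\bigcap_iK_i$, where $K_i$ is the $r_i$-neighbourhood of a short subcurve that slightly extends $P_i(J_i)$. Near $x$, the nearest point on this subcurve is unique. So the boundary of $K_i$ is there a $C^1$ curve, made of offsets of $P_i$ and arcs around its ends. Its only concave parts are inner offsets of arcs, and these have radius at least $1-r_i$.

The placements form finitely many copies of cells of $\mathcal A$. Take a connecting path for which the path of $x$ is shortest. It is straight except where it follows a concave boundary arc. It also has no corner. At a corner, both directions would lie in the tangent half-plane of each $K_i$ whose boundary passes there, and the corner could be cut off inside $\bigcap_iK_i$. So its maximal straight parts lie on the tangents in $\mathcal A$, and its arcs have radius at least $1-r$. This proves (iii).

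Assume (iii), and let $c$ be the traced curve. If $c$ is constant, all inputs lie in their disks and (i) holds. Otherwise, fix $i$ and $r'\in(r_i,1/2)$. Let $[a(t),b(t)]$ be the maximal interval that contains the current $J_i$ and on which $P_i$ lies in $B(c(t),r')$. The functions $a$ and $b$ are continuous, with $a<b$ and $a(0)=0$.

Suppose that $a$ is not non-decreasing. Then it has a local maximum with a positive value at an interior parameter $t_0$. The point $y=P_i(a(t_0))$ has distance exactly $r'$ from $c(t_0)$. For $t$ near $t_0$, we have $a(t)\le a(t_0)<b(t)$, so $\|c(t)-y\|\le r'$. This contradicts the strict convexity of $\|c(t)-y\|^2$, which holds because $r'<1-r$.

So we can pair $c(t)$ with $P_i(a(t))$, and finish along the last interval, which contains $L_i$. This gives $\mathrm d_F(c,P_i)\le r'$. Letting $r'$ tend to $r_i$ proves (i). □

**Algorithm:** Run a graph search from the placement of $(z,\mathbf 0)$. A node is a placement over a vertex of $\mathcal A$, together with the direction of arrival. A step follows an edge of $\mathcal A$ that is straight or has radius at least $1-r$, and along which no interval vanishes. Every step after the first must continue in the direction of arrival. Accept if the placement of $(w,\mathbf L)$ is reached.

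**Theorem 19.** *Let the curves be planar. Given radii $0\le r_i<R/2$, we can find a curve $c$ with $\mathrm d_F(c,P_i)\le r_i$ for all $i$, or determine that none exists, in time polynomial in $n$ and $m$. Within the same time, we can decide whether $r^*<R/2$. If so, we can compute $r^*$ and an optimal center that is a point or an $(R-r^*)$-smooth arc spline.*

*Proof.* If some $r_i=0$, we only have to test $c=P_i$. Otherwise, the search is correct by Lemma 18.

*Running time:* A curve meets a disk in $O(m)$ intervals. By (3), there are $O(m)$ reachable placements over each vertex of $\mathcal A$, so the search has polynomially many nodes. To follow $J_i$ along an edge, we inspect the free space of that edge and $P_i$. It has $m$ cells, each of constant algebraic complexity.

*Optimal radius:* If $r^*<1/2$, then by Theorem 14 it is the radius of some triple of curves. By Lemma 18, this radius is 0 or the least common value of the $r_i$ at which the states of the triple connect $s=\mathbf 0$ to $s=\mathbf L$.

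The pieces of the three curves divide their parameter space into $O(m^3)$ boxes and faces of boxes. Over each of these, the states form a semialgebraic set of constant complexity, if we use points on the pieces as coordinates. Its components appear or merge at $O(1)$ radii, which can be computed in constant time. Global connectivity can only change at such a radius. We obtain $O(n^3m^3)$ candidates, including 0, and return the smallest one below $1/2$ that the decision procedure accepts. If there is none, then $r^*\ge1/2$. □

The theorem also gives a guarantee for noisy or polygonal data. Suppose that each input is within Fréchet distance $\beta$ of a given $R$-smooth arc spline, and that $r^*+\beta<R/2$. By the triangle inequality, an optimal center of the splines is within distance $r^*+2\beta$ of every input.

**Theorem 20.** *If the curves are planar, have common endpoints and satisfy $\Delta<R/2$, then an optimal average curve can be computed in time polynomial in $n$ and $m$. Its cost is*
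$$\frac12\max_{\pi}\sum_{i=1}^n\mathrm d_F(P_i,P_{\pi(i)}),$$
*where $\pi$ ranges over all permutations.*

*Proof.* Let $d_{ij}=\mathrm d_F(P_i,P_j)$. Consider the linear program that minimises $\sum_i\rho_i$ subject to $\rho_i+\rho_j\ge d_{ij}$ for all $i$ and $j$, including $i=j$. The distances from any curve to the inputs form a feasible solution, so the optimum is a lower bound on the cost.

An optimal solution has $0\le\rho_i\le\Delta$, since a larger entry can be lowered to $\Delta$. By Theorem 16, some curve attains the lower bound, and Theorem 19 finds one.

To solve the program, use the Hungarian method. It gives numbers with $\alpha_i+\beta_j\ge d_{ij}$ that minimise $\sum_i(\alpha_i+\beta_i)$, and this minimum equals $\max_\pi\sum_id_{i\pi(i)}$. By symmetry of the distances, $\rho_i=(\alpha_i+\beta_i)/2$ is feasible. It is optimal, because every feasible $\rho$ gives a choice $\alpha=\beta=\rho$. □

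### 4.3 Approximating the MEB in higher dimensions

Lemma 11 needs the plane. Below the same threshold, Lemmas 7 and 8 still give an approximation algorithm in any fixed dimension.

**Algorithm:** Given $r$ and $\varepsilon$, use radii $r_i=r$ and a grid of side length $\varepsilon r/\sqrt d$. Search through states $(x,s)$ with $x$ on the grid, starting from all such initial states. For a step to a grid point $x'$, let $s_i'$ be the first parameter in $[s_i,b_i]$ with $P_i(s_i')\in B(x',r)$. The step leads to $(x',s')$ if all these parameters exist. When a state with $b=\mathbf L$ is reached, return the polygonal curve through the grid points on the way to it.

**Theorem 21.** *Let the curves lie in $\mathbb R^d$ for a fixed $d$. Let $0<r<R/2$ and $0<\varepsilon\le1$, and suppose that $r^*\le(1-\varepsilon)r$. The algorithm returns a curve within Fréchet distance $r$ of all input curves in $2^{O(\varepsilon^{-d})}\operatorname{poly}(n,m,L/r)$ time.*

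*Proof. Approximation factor:* In each step, we can first advance the parameters and then move $x$. So any returned curve is within distance $r$ of all inputs.

To see that a curve is returned, take an optimal center $c$ with a traversal $s^*$ as in Lemma 13. Choose times $\tau_0<\dots<\tau_K$, from start to end, such that $c([\tau_k,\tau_{k+1}])\subseteq B(c(\tau_k),\varepsilon r/2)$. Let $x_k$ be a grid point within distance $\varepsilon r/2$ of $c(\tau_k)$. Between $s_i^*(\tau_k)$ and $s_i^*(\tau_{k+1})$, the curve $P_i$ lies in $B(x_k,r)$.

We claim that for each $k$ the search reaches a state $(x_k,s)$ with $s\le s^*(\tau_k)\le b$. This holds for $k=0$. If it holds for $k$, then $s^*(\tau_{k+1})\le b$. So the step to $x_{k+1}$ exists and has $s'\le s^*(\tau_{k+1})$. The subcurve from $s_i'$ to $s_i^*(\tau_{k+1})$ is short, so it lies in $B(x_{k+1},r)$ by Lemma 7(ii). This proves the claim, and for $k=K$ it gives $b=\mathbf L$.

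*Running time:* We count the visited states. Let $(x,s)$ be reached through states $(x^k,s^k)$ with intervals $J_i^k=[a_i^k,b_i^k]$. A parameter only moves to the left end of its new interval, so $s_i=\max_ka_i^k$.

Call $k$ *relevant* if $a_i^k=s_i$ for some $i$. Then $s_i^k=s_i$, so $\|x^k-x\|\le2r$, and $P_1([s_1^k,s_1])$ is short by Lemma 8(ii). By Lemma 7(ii), $J_1^k$ is the last interval of $P_1$ in $B(x^k,r)$ that starts no later than $s_1$. By (3), the whole placement is therefore determined by $x^k$ and $s_1$.

So $(x,s)$ is determined by $x$, $s_1$ and the set of points $x^k$ with $k$ relevant. There are $2^{O(\varepsilon^{-d})}$ choices for this set, and $O((1+L/r)\varepsilon^{-d})$ choices for $x$. The value $s_1$ is the left end of an interval of $P_1$ in a ball around a nearby grid point, which gives $O(m\varepsilon^{-d})$ choices. Each state has $O(\varepsilon^{-d})$ possible steps, and each step takes polynomial time. □

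## 5 Conclusions

For planar curves with turning radius at least $R$, the MEB problem changes character at radius exactly $R/2$. Below this value, the radius is determined by three curves, and for arc splines an optimal center can be computed in polynomial time. At this value, no bounded number of curves determines the radius, and the trivial 2-approximation is optimal unless P = NP. Packedness, which makes the distance between two curves easy to approximate, does not affect this hardness.

For the average curve, our bounds do not meet. With common endpoints, the problem is solvable for $\Delta<R/2$ and hard at $\Delta=R$. Extending Theorem 16 to larger radii, under the assumption $\Delta<R$, would give the optimal cost in the remaining range. In three or more dimensions we only have an approximation algorithm, and we do not know whether a Helly theorem holds up to $R/2$. Our arguments also do not apply to dynamic time warping, where the cost is a sum along the traversal.
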